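# Sharp trade-offs in biobjective one-sided polynomial approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximating a continuous function on $[-1,1]$ from above by polynomials of degree at most $n$, with the uniform and the $L_1$ errors as objectives, is a model problem of linear vector semi-infinite optimization. We study the worst-case factor lost in the uniform error when the $L_1$ error must be within a factor $\beta$ of its minimum. Without shape constraints, the supremum of this factor over all degrees is of order $1/(\beta-1)$ for $1<\beta\le 2$, and is $1+\Theta(1/\log^2\beta)$ for $\beta\ge2$. For non-decreasing polynomials it is of order $n^2/\beta$ when $1\le\beta\le n^{2-\varepsilon}$, for each fixed $\varepsilon>0$. For convex polynomials and even $n$ we prove a lower bound of order $n/\beta$, which does not match our upper bound. The Slater constraint qualification holds in all these cases.

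**Keywords:** Linear vector semi-infinite optimization; One-sided approximation; Efficient frontier; Shape constraints; KKT multipliers

## 1 Introduction

Let $T=[-1,1]$, let $h\in\mathcal C(T)$, and let $\Pi_n$ be the space of real polynomials of degree at most $n$, where $n\ge2$. We consider the problem

$$P:\ \text{"min"}\ \big(\|v-h\|_\infty,\ \|v-h\|_1\big)\quad\text{s.t.}\quad v(t)\ge h(t),\ t\in T,\quad v\in V. \tag{1}$$

Here $V$ is one of four sets: $\Pi_n$, the cone $\Pi_n^{\rm mon}$ of its members which are non-decreasing on $T$, the cone $\Pi_n^{\rm cvx}$ of those which are convex on $T$, or $\Pi_n^{\rm mon}\cap\Pi_n^{\rm cvx}$.

Problem $P$ is the polynomial case of a linear vector semi-infinite optimization model proposed, together with these shape constraints, by Goberna, Guerra-Vazquez and Todorov [6, Section 4.4]. All four versions are continuous and satisfy the Slater constraint qualification (SCQ), as $t^2+3t$ plus a large constant shows. Hence the Karush-Kuhn-Tucker (KKT) conditions of [6, Theorem 23] characterize their weakly and properly efficient points. We ask how far this qualitative description can be strengthened to a guarantee on the two errors.

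Let $E_\infty$ and $E_1$ be the separate minima of the two objectives over the feasible set, so that $(E_\infty,E_1)$ is the *ideal point*. Given $\beta\ge1$, denote by $A(V,\beta)$ the least $\alpha\ge1$ such that every $h\in\mathcal C(T)$ admits a feasible $v$ with

$$\|v-h\|_\infty\le\alpha E_\infty,\qquad \|v-h\|_1\le\beta E_1. \tag{2}$$

By compactness, $v$ can be chosen efficient. Put $A(\beta):=\sup_nA(\Pi_n,\beta)$, and write $a\asymp b$ when $a/b$ lies between two positive constants. Without shape constraints we prove that

$$A(\Pi_n,1)\asymp n,\qquad A(1+\delta)\asymp\frac1\delta\quad(0<\delta\le1),\qquad A(\beta)-1\asymp\frac1{\log^2\beta}\quad(\beta\ge2).$$

So the ideal point is attained up to an absolute factor. However, a uniform error within $1+\varepsilon$ of its minimum can cost a factor $\exp(c/\sqrt\varepsilon)$ in $L_1$. With the monotonicity constraint, for each fixed $\varepsilon\in(0,1]$,

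$$A(\Pi_n^{\rm mon},\beta)\asymp n^2/\beta\qquad(1\le\beta\le n^{2-\varepsilon}).$$

In particular, the best factor which can be guaranteed for both errors at once is then of order $n$. Convexity also rules out any bound independent of $n$, although we do not determine the exact order in that case.

Best one-sided $L_1$ approximation and its relation with quadrature formulas are classical ([1], [15]). The behavior of two-sided best $L_1$ approximants in other metrics is studied in [3] and [14], and shape-preserving approximation is surveyed in [13]. The closest earlier results concern simultaneous near-best approximation in two norms, which is related to $K$-closedness in interpolation theory. They are known for Hardy spaces ([8], [16], [2]) and, for the pair $(L_r,L_\infty)$ with $r>1$, for coinvariant subspaces of the shift, which include spaces of trigonometric polynomials ([11], [12]). An explicit $(L_2,L_\infty)$ trade-off for the Nehari problem appears in [9].

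These methods readily give $A(\beta)<\infty$ for some large $\beta$, and our Lemma 3 is an adaptation of them. To our knowledge, the sharp orders above and the lower bounds under shape constraints are new.

Section 2 constructs polynomial substitutes for the truncation of a polynomial. Section 3 uses the KKT multipliers to control the large values of a best $L_1$ majorant. Sections 4 and 5 treat $P$ without and with shape constraints, respectively.

## 2 Polynomial truncations

We first fix the notation. The letters $c,C$ denote positive constants which may change from line to line. They are absolute unless otherwise stated.

Functions on $T$ are identified with even functions on the unit circle through $t=-\cos\theta$, $z=e^{i\theta}$. Let $m$ be the normalized Lebesgue measure on the circle, which we also use in convolutions. Put $w=|\sin\theta|$ and $w_n=w+1/n$, and write

$$\|F\|_1=\pi\int|F|w\,dm,\qquad \|F\|_*=\pi\int|F|w_n\,dm.$$

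The first expression is the usual norm on $T$ when $F$ is even. We denote by $\mathcal T_n$ the real trigonometric polynomials of degree at most $n$, by $a_j(R)$ the coefficient of $\cos j\theta$ in $R$, by $\widetilde F$ the conjugate function, and by $\mathcal P$ the Riesz projection onto the nonnegative frequencies. We use the following classical facts.

**(F1)** ([5], [20]) If $R\in\mathcal T_n$, then $|R'|$ and $|\widetilde R'|$ are at most $n\|R\|_\infty$. If $R\in\Pi_n$, then $|dR/dt|\le n^2\|R\|_\infty$ and $|a_n(R)|\le\|R\|_1$.

**(F2)** ([18, Section 1.2]) A nonnegative trigonometric polynomial equals $|g|^2$ for a polynomial $g(z)$ of the same degree. If it is even and positive, $g$ can be taken with real coefficients and without zeros in $|z|\le1$.

**(F3)** ([7]) If $1<r<\infty$ and $-1<a<r-1$, then conjugation and $\mathcal P$ are bounded on $L_r(w_n^a\,dm)$ uniformly in $n$, since these weights satisfy Muckenhoupt's $A_r$ condition uniformly.

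Let $k(\theta)=n(1+n|\theta|)^{-10}$ for $|\theta|\le\pi$. Since $w_n(\theta+s)\le(1+n|s|)w_n(\theta)$, we have $k*w_n\le Cw_n$. So convolution with $k$ is uniformly bounded for $\|\cdot\|_*$ and for $\|\cdot\|_\infty$. Moreover,

$$(k*F)(\theta+s)\le(1+n|s|)^{10}(k*F)(\theta)\qquad(F\ge0). \tag{3}$$

For a fixed $\zeta\in\mathcal C_c^\infty(\mathbb R)$, let $M_\zeta$ multiply the $j$-th Fourier coefficient by $\zeta(j/n)$. Poisson summation gives $|M_\zeta F|\le C_\zeta\,k*|F|$. Taking $\zeta=1$ on $[-1,1]$, we get

$$|R|\le C\,k*|R|\quad\text{whenever the spectrum of $R$ lies in }[-n,n]. \tag{4}$$

We also need an even trigonometric polynomial $J=J_n$ of degree at most $n/20$, non-increasing on $[0,\pi]$, such that

$$\int J\,dm=1,\qquad 0\le J\le Ck,\qquad J(\theta)\ge cn\ \text{ for }|\theta|\le1/n.$$

For $1\le n<20$ take $J=1$. Otherwise normalize $\int_{|\theta|}^\pi\big(\sin(Ns/2)/\sin(s/2)\big)^{12}\sin s\,ds$, where $N=1+\lfloor(n-20)/120\rfloor$.

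**Lemma 1** *There is a constant $C_0$ such that, if $p\in\Pi_n$, $\lambda\ge0$ and $d=\|(|p|-\lambda)_+\|_1$, then*

$$\|p\|_\infty\le C_0\lambda+Cn^2d,\qquad \|(|p|-C_0\lambda)_+\|_*\le Cd.$$

*In particular, $\|p\|_*\le C\|p\|_1$.*

**Proof:** Let $Z=\{w<c_0/n\}$. Splitting the convolution in (4) over $Z$ and its complement gives

$$\|p\|_\infty\le Cc_0\|p\|_\infty+C\lambda+Cc_0^{-1}n^2d.$$

A small $c_0$ yields the first inequality, with $C_0\ge1$. For the second one, use $w_n\le Cw$ outside $Z$. On $Z$, use the first inequality and $\int_Zw_n\,dm\le Cn^{-2}$. $\square$

**Lemma 2** *Given $R\in\mathcal T_n$ and $\lambda>0$, there is $S\in\mathcal T_n$, even if $R$ is even, such that $\min\{|R|,\lambda\}\le S\le C\lambda$ and $\|S\|_*\le C\|R\|_*$.*

**Proof:** Let $F=\min\{k*|R|,\lambda\}$. By (3), $J*F\ge cF$. By (4), a large multiple of $J*F$ has the required properties. $\square$

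The next proof uses analytic cut-off functions from the interpolation theory of Hardy spaces (see [10] and [12, Lemma 3.1]).

**Lemma 3** *Let $p\in\Pi_n$ be nonnegative on $T$, $\lambda>0$ and $d=\|(p-\lambda)_+\|_1$. There are $Y,q\in\Pi_n$ such that:*

*(i) $Y\ge0$, $|p-Y|\le C\lambda$ and $\|Y\|_1\le Cd$.*

*(ii) $\min\{p,\lambda\}\le q\le C\lambda$ and $\|q-p\|_1\le Cd$.*

**Proof:** We may take $\lambda=1$. Fix a real $\zeta$ which vanishes on $[1/2,\infty)$ and satisfies $\zeta(s)+\zeta(-s)=1$ on $[-1,1]$. Then $G=M_\zeta p$ has spectrum in $[-n,n/2]$ and $p=2\operatorname{Re}G$. Put $\varrho=k*(p-C_0)_+$. We have $|G|\le C(1+\varrho)$, and $\|\varrho\|_*\le Cd$ by Lemma 1. Define

$$F=\varrho^{1/4}+i\,\widetilde{\varrho^{1/4}},\qquad \phi=1-\Big(1-\Big(\frac F{1+F}\Big)^4\Big)^4 .$$

As $\operatorname{Re}F\ge0$, the function $\phi$ is bounded and analytic in the disc, and

$$|\phi|\le C\min\{1,|F|^4\},\qquad |1-\phi|\le C|1+F|^{-4}\le C/(1+\varrho).$$

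Hence $|(1-\phi)G|\le C$. By (F3), $\|\phi G\|_*\le C\||F|^4+\varrho\|_*\le Cd$.

Let $\zeta_1$ equal $1$ on $[-1,1/2]$ and $0$ on $[1,\infty)$. Then $M_{\zeta_1}G=G$, and $M_{\zeta_1}(\phi G)$ has spectrum in $[-n,n]$. So the even part $R\in\Pi_n$ of $2\operatorname{Re}M_{\zeta_1}(\phi G)$ satisfies $\|R\|_*\le Cd$ and $|p-R|\le C_1$ for a constant $C_1$.

Both $-R$ and $\min\{p,1\}-(p-R)$ are at most $\min\{|R|,C_1+1\}$. Let $S$ be the majorant of the latter function given by Lemma 2, and take $Y=R+S$ and $q=p-R+S$. $\square$

The constant in the pointwise bound of (ii) can be brought close to $1$, at an exponential price.

**Proposition 4** *Let $p\in\Pi_n$ be nonnegative on $T$, $d=\|(p-1)_+\|_1$ and $0<\eta\le1$. There is $q\in\Pi_n$ such that*

$$\min\{p,1\}\le q\le1+C\eta^2,\qquad\|q-p\|_1\le e^{C/\eta}d.$$

**Proof:** After applying Lemma 3(ii) with $\lambda=1$, we may assume that $p\le C$.

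*Factorization.* Suppose that $p(\theta_0)>1+\eta^2$. By (F1), $p-1\ge\eta^2/2$ on an arc of length $c\eta^2/n$ around $\theta_0$. On at least half of this arc, $w/w_n\ge c\eta^2$. So the polynomial $J*((p-1)_+w/w_n)$ is at least $c\eta^6$ at $\theta_0$, while its $\|\cdot\|_*$ norm is at most $Cd$. Applying Lemma 2 to a multiple of it, we obtain $S\in\Pi_n$ with

$$0\le S\le C,\qquad \|S\|_*\le C\eta^{-6}d,\qquad 1+\eta^2+S-p\ge0.$$

By (F2), $1+\eta^2+S-p=|g|^2$, where $g$ has spectrum in $[0,n]$ and $|g|\le C$. A multiplier $M_\zeta$ splits $g=g_1+g_2$, with $|g_1|,|g_2|\le C$ and spectra in $[0,2n/3]$ and $[n/3,n]$, respectively.

*A nearly real cut-off.* Let $E=\{S>\eta^2\}$, and let $E'$ be its neighborhood of radius $1/(n\eta)$. By (3) and (4), $k*S\ge c\eta^{12}$ on $E'$, so $\|1_{E'}\|_*\le C\eta^{-18}d$. Put

$$F=1_{E'}+i\,\widetilde{1_{E'}},\qquad \Phi=\eta\big(\log(1+e^{1/\eta}F)-\log(1+F)\big),\qquad \phi=J*\Phi .$$

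Since $\operatorname{Re}F\ge0$, the function $\Phi$ is analytic and satisfies

$$0\le\operatorname{Re}\Phi\le1,\qquad|\operatorname{Im}\Phi|\le\pi\eta,\qquad|\Phi|\le e^{1/\eta}|F|.$$

On $E'$ we have $|F|\ge1$, so $|1+e^{1/\eta}F|\ge e^{1/\eta}|1+F|/2$ and $\operatorname{Re}\Phi\ge1-\eta$.

The function $\phi$ has spectrum in $[0,n/20]$. Write $\xi=\operatorname{Re}\phi$. The properties of $J$, Jensen's inequality and (F3) give

$$0\le\xi\le1,\qquad|\operatorname{Im}\phi|\le\pi\eta,\qquad\xi\ge1-C\eta\ \text{ on }E,\qquad\||\phi|^4\|_*\le e^{C/\eta}d .$$

*Truncation.* The function $u=\phi^4g_1+\bar\phi^4g_2$ has spectrum in $[0,n]$. From $|\phi^4-\xi^4|\le C(\xi^2\eta+\eta^2)$ we get

$$|g-u|\le(1-\xi^4)|g|+C\xi^2\eta+C\eta^2 .$$

On $E$ this gives $|g-u|^2\le C\eta^2$. By the Cauchy-Schwarz inequality, the first two terms on the right add up to at most $(|g|^2+C^2\eta^2)^{1/2}$. Outside $E$ we have $|g|^2\le1-p+2\eta^2$. Consequently, $|g-u|^2\le(1-p)_++C\eta^2$ everywhere.

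Thus $q_0=1+\eta^2-|g-u|^2\in\mathcal T_n$ satisfies $\min\{p,1\}-C\eta^2\le q_0\le1+\eta^2$. Moreover,

$$|q_0-p|=\big||g|^2-|g-u|^2-S\big|\le C|\phi|^4+S,$$

so $\|q_0-p\|_*\le e^{C/\eta}d$. Finally, $\min\{p,1\}-q_0\le\min\{|q_0-p|,C\eta^2\}$. Add to $q_0$ the majorant of this minimum given by Lemma 2, and let $q$ be the even part of the sum. $\square$

## 3 KKT multipliers and best $L_1$ majorants

In this section $V=\Pi_n$ and $h\notin\Pi_n$. Subtracting a best uniform majorant from $h$, rescaling and adding $1$, we may assume that

$$0\le h\le1,\qquad E_\infty=1. \tag{5}$$

Let $p$ be a best $L_1$ majorant of $h$. Then $p\ge0$ and $d:=\|(p-1)_+\|_1\le E_1\le2$.

Under SCQ, [6, Theorem 23(ii)] applied to the single objective $\int_Tv\,dt$ expresses this functional as a nonnegative combination of evaluations at points where $p=h$. Transferring the multipliers to the circle, we get an even measure $\mu\ge0$ such that

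$$\operatorname{supp}\mu\subset\{p\le1\},\qquad\int R\,d\mu=\int Rw\,dm\quad(R\in\mathcal T_n). \tag{6}$$

Let $\varphi$ be the orthonormal polynomial of degree $n+1$ for $w\,dm$, and let $\varphi^*=z^{n+1}\bar\varphi$. By the Christoffel-Darboux formula [18, Theorem 11.4.2], the orthogonal projection in $L_2(w\,dm)$ of a bounded function $\chi$ onto the polynomials in $z$ of degree at most $n$ is

$$u=\varphi^*\,\mathcal P(\chi\overline{\varphi^*}w)-\varphi\,\mathcal P(\chi\bar\varphi w). \tag{7}$$

Furthermore, $|\varphi|\le Cw_n^{-1/2}$. This follows from the expression of $\varphi$ through the Jacobi polynomials with parameters $(0,0)$ and $(1,1)$ [18, Theorem 11.5] and the standard bounds for the latter [18, Theorem 7.32.2].

The next proof is a weak-type estimate at the exponent $4$, which is critical for Legendre series ([17], [4]).

**Proposition 5** *Under (5), $\|(p-\lambda)_+\|_1\le CE_1/\lambda$ for all $\lambda\ge1$.*

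**Proof:** We may assume $d>0$. Take $Y$ from Lemma 3(i) at level $1$, and write $Y=|g|^2$ by (F2). By (6), $|g|\le C$ on $\operatorname{supp}\mu$ and $\int|g|^2d\mu\le Cd$.

Since $k\le C\,k*J$ and $J*\mu=J*w$, we have $k*\mu\le Cw_n$. So $\gamma:=\big(k*(|g|\mu)\big)/w_n$ satisfies

$$\gamma\le C,\qquad\int\gamma^2w_n\,dm\le Cd,\qquad\int\gamma w_n^{-1/2}dm\le Cd^{1/4}. \tag{8}$$

The second bound comes from the Cauchy-Schwarz inequality. For the third, use the first bound on $\{w\le\sqrt d\}$, and Cauchy-Schwarz with the second bound elsewhere.

Fix $s\ge1$. Let $E=\{Y>s\}$, $e=\int_Ew\,dm$ and $\chi=1_Eg/|g|$, and let $u$ be as in (7). By (6) and (4),

$$\sqrt s\,e\le\int g\bar\chi w\,dm=\int g\bar u\,d\mu\le C\int|u|\gamma w_n\,dm. \tag{9}$$

Let $F$ be either of the two arguments of $\mathcal P$ in (7). Then $|F|\le Cw_n^{-1/2}w1_E$, and splitting at $w=\sqrt e$ gives $\int|F|\,dm\le Ce^{3/4}$.

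Put $\psi=1-nz^2/(n+1)$, so that $|\psi|\asymp w_n$. The difference $\psi\,\mathcal PF-\mathcal P(\psi F)$ involves only two Fourier coefficients of $F$, so it is bounded by $Ce^{3/4}$. Summing over both choices of $F$,

$$|u|\le Cw_n^{-3/2}\Big(e^{3/4}+\sum_F|\mathcal P(\psi F)|\Big).$$

By (F3) with $r=6/5$ and $a=-4/5$,

$$\int|\mathcal P(\psi F)|^{6/5}w_n^{-4/5}dm\le C\int_Ew_n^{-1/5}w^{6/5}dm\le Ce.$$

Also $\int\gamma^6w_n\,dm\le Cd$ by (8). Thus (8), (9) and Hölder's inequality yield

$$\sqrt s\,e\le C\big(e^{3/4}d^{1/4}+e^{5/6}d^{1/6}\big),$$

whence $e\le Cd/s^2$. As $p\le Y+C$, integration in $s$ gives $\|(p-\lambda)_+\|_1\le Cd/\lambda$ for $\lambda$ larger than a constant. For the remaining $\lambda\ge1$ this bound is trivial. $\square$

## 4 Trade-offs without shape constraints

We begin with two lower bounds. The first comes from a KKT relation with two positive objective weights, that is, from a quadrature formula with one negative weight. We write $T_N$ and $L_N$ for the Chebyshev and Legendre polynomials, with $T_N(1)=L_N(1)=1$.

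**Proposition 6** *If $N=\lfloor n/2\rfloor+1$ is larger than an absolute constant, then $A(\Pi_n,1+\delta)\ge N/6-\delta N^2$ for all $\delta\ge0$.*

**Proof:** The polynomial $K=\sum_{j<N}(j+\frac12)L_j$ satisfies $K(1)=N^2/2$ and $\int_TKq\,dt=q(1)$ for $q\in\Pi_{N-1}$. Hence $\omega=L_N-K/N^2$ has $\omega(1)=1/2$, and it is orthogonal to $\Pi_{N-1}$ for the Lebesgue measure plus a mass $2/N^2$ at $t=1$. The Gauss formula at its zeros $t_j\in T$ reads

$$\int_Tv\,dt+\frac2{N^2}v(1)=\sum_j\mu_jv(t_j),\qquad\mu_j>0,\quad v\in\Pi_{2N-1}. \tag{10}$$

Let $c_N=2\binom{2N}N4^{-N}\le2/\sqrt{\pi N}$. The leading terms cancel in $\omega/c_N-T_N$, so $p=(\omega/c_N-T_N)^2$ belongs to $\Pi_n$. Moreover, $p(t_j)\le1$ and, for large $N$,

$$p(1)\ge(\sqrt{\pi N}/4-1)^2\ge N/6+1.$$

Take $h=\min\{p,1\}$. Then $E_\infty\le1$ and $E_1\le\min\{2,\|p-h\|_1\}$. Every feasible $v$ has $v(t_j)\ge p(t_j)$, so (10) gives

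$$\|v-h\|_1\ge E_1+\frac2{N^2}\big(p(1)-v(1)\big).$$

If $\|v-h\|_1\le(1+\delta)E_1$, it follows that $v(1)-h(1)\ge N/6-\delta N^2$. $\square$

**Proposition 7** *If $\beta\ge1$ and $n\ge15\beta$ is even, then $A(\Pi_n,\beta)\ge1+c/\log^2n$.*

**Proof:** Write $n=2N$ and $\alpha=A(\Pi_n,\beta)$. For $L\ge2$ let

$$h_L=\min\{T_N^2,\ t^n,\ LT_N^2-1\}.$$

Since $T_N^2-1\le h_L\le T_N^2$, we have $E_\infty\le1$. Also $h_L(1)=1$, and $h_L=-1$ at the zeros of $T_N$. At all other points $h_L$ increases to a nonnegative limit as $L\to\infty$. The majorant $t^n$ therefore gives $E_1\le3/n$ for large $L$.

Choose $v_L$ satisfying (2) for $h_L$. A cluster point $v$ of this bounded family satisfies

$$v\ge0,\qquad v(1)\ge1,\qquad\int_Tv\,dt\le\frac{5\beta}n\le\frac13,\qquad v\le\alpha-1\ \text{ where }z^n=-1 .$$

By (F2), $v=|b(z^n+1)+g_0(z)|^2$ with $b\in\mathbb C$ and $\deg g_0<n$. Interpolation at $n$ equally spaced points of the circle has Lebesgue constant $O(\log n)$, so $|g_0|\le C\sqrt{\alpha-1}\log n$.

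Suppose that this bound is at most $0.1$. Then $v(1)\ge1$ gives $2|b|\ge0.9$, so $\sqrt v\ge0.9|T_N|-0.1$. As $\int_TT_N^2\,dt\ge2/3$, we get $\int_Tv\,dt\ge(0.9\sqrt{2/3}-0.1\sqrt2)^2>1/3$, a contradiction. $\square$

**Theorem 8** *With absolute implied constants:*

*(i) $A(\Pi_n,1)\asymp n$.*

*(ii) $A(1+\delta)\asymp1/\delta$ for $0<\delta\le1$.*

*(iii) $A(\beta)-1\asymp1/\log^2\beta$ for $\beta\ge2$.*

**Proof:** The lower bound in (i) is Proposition 6 with $\delta=0$. For (ii), take $N=\lfloor1/(12\delta)\rfloor$ there. Bounded $n$ and $\delta$ bounded away from zero are covered by $A\ge1$. For (iii), apply Proposition 7 with the least even $n\ge15\beta$.

For the upper bounds, assume (5) and let $p$ be a best $L_1$ majorant.

(i) Lemma 1 and Proposition 5 give $\|p-h\|_\infty\le\|p\|_\infty\le C(\lambda+n^2/\lambda)$ for $\lambda\ge1$. Take $\lambda=n$.

(ii) For $\lambda\ge1$, the polynomial $q$ of Lemma 3(ii) is feasible and $\|q-h\|_\infty\le C\lambda$. By Proposition 5, $\|q-h\|_1\le(1+C/\lambda)E_1$. Take $\lambda$ to be a large multiple of $1/\delta$.

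(iii) The polynomial $q$ of Proposition 4 is feasible, with $\|q-h\|_\infty\le1+C\eta^2$ and $\|q-h\|_1\le e^{C_1/\eta}E_1$ for a constant $C_1$. Take $\eta=C_1/\log\beta$ if $\beta\ge e^{C_1}$. Otherwise use $A(\beta)\le A(2)$ and (ii). $\square$

The upper bounds do not extend to arbitrary Chebyshev systems, even in dimension two.

**Example 9** Fix $\alpha\ge1$, let $h=(1+t)/2$, and replace $V$ in (1) by the span of $1$ and the strictly increasing function $u=h+(2\alpha+1)h^N$. Then SCQ holds, $E_\infty\le1$, and $E_1\to0$ as $N\to\infty$. A feasible $v=a+bu$ with $\|v-h\|_\infty\le\alpha$ has $|b|\le1/2$, and so $\|v-h\|_1\ge1/4-o(1)$. For any given $\beta$, (2) fails when $N$ is large.

## 5 Trade-offs under shape constraints

The following bound uses only the two separate minimizers.

**Proposition 10** *For each of the four sets $V$ and all $\beta\ge1$, $A(V,\beta)\le C(1+n^2/\beta)$.*

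**Proof:** Scale so that $E_\infty=1$, and let $v_\infty$ and $v_1$ be the separate minimizers. If $\beta E_1\ge2$, then $v_\infty$ satisfies (2) with $\alpha=1$. Otherwise put $p=v_1-v_\infty+1$. Then $(p-1)_+\le v_1-h\le p$, and Lemma 1 gives $\|v_1-h\|_\infty\le C(1+n^2E_1)\le C(1+n^2/\beta)$. $\square$

### 5.1 Monotone majorants

We show that this bound is sharp for $\Pi_n^{\rm mon}$ in the range announced above. Adding to $h$ a large multiple of a monotone polynomial leaves only the monotonicity constraints at its critical points in force. We place these points so that following a narrow peak near $t=-1$ forces a large leading coefficient, and hence a large $L_1$ error.

Fix $\varepsilon\in(0,1]$. In this subsection constants may depend on $\varepsilon$, the degree $n$ is large, and primes denote derivatives in $\theta$. Put $a=1+\varepsilon/4$ and $\gamma=1-\varepsilon^2/16$, and fix an integer $K$ with $2K(1/\gamma-1)\ge3$. Given $M\in[n^{\varepsilon/2},n^2]$, let $\eta=\sqrt M/n$, so that $\eta^a\ge n^{-\gamma}$. Define

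$$u=\big(n^{-2}+\sin^2(\theta/2)\big)^{1/2},\qquad F=\frac M{(nu)^3}+\Big(\frac\eta u\Big)^a,$$

$$\sigma=J*F,\qquad\rho=\sigma+\sin^{2K}(\theta/2),\qquad W=\frac{\cot(\theta/2)}\rho .$$

Both $\sigma$ and $\rho$ are positive even trigonometric polynomials of degree at most $n/20$.

**Lemma 11** *There is a constant $X_0\ge1$ such that:*

*(i) $\sigma\asymp F$, and $\sigma$ is non-increasing on $[0,\pi]$.*

*(ii) On $(0,\pi]$, $|\sigma'|\le C\rho/\theta$, $\rho W\le C/\theta$ and $\rho|W'|\le C/\theta^2$.*

*(iii) On $[X_0/n,\pi]$, $W'\ge-Cnw_n$.*

**Proof:** We have $u(\theta+s)\le(1+n|s|)u(\theta)$ and $|F^{(j)}|\le CFu^{-j}$ for $j=1,2$. Since $J\le Ck$, it follows that

$$\sigma\asymp F,\qquad|\sigma-F|\le\frac{CF}{nu},\qquad|\sigma'-F'|\le\frac{CF}{nu^2}. \tag{11}$$

(i) Both $J$ and $F$ are positive mixtures of indicators of arcs centered at $0$. The convolution of two such indicators is non-increasing on $[0,\pi]$.

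(ii) By (11), $|\sigma'|\le C\sigma/u$. Hence $|\rho'|\le C\rho/\theta$, and the three bounds follow.

(iii) On $[\pi/2,\pi]$ we have $\rho\ge2^{-K}$, so (ii) suffices. On $[X_0/n,\pi/2]$, (11) and $F'/F\le-au'/u$ give

$$\big(\log(\sigma\sin(\theta/2))\big)'\le\frac12\cot(\theta/2)\Big(1-\frac{a\sin^2(\theta/2)}{u^2}\Big)+\frac C{nu^2}.$$

As $a>1$, this is negative if $X_0$ is large. Therefore $(\rho\sin(\theta/2))'\le C\theta^{2K}$ on that interval, and

$$-W'\le\frac1{2\rho}+\frac{C\theta^{2K-2}}{\rho^2}.$$

There we also have $\rho\ge cn^{-\gamma}/\theta$ and $\rho\ge c\theta^{2K}$. So $1/\rho\le Cn\theta$ and

$$\rho^2=\rho^{1/\gamma}\rho^{2-1/\gamma}\ge cn^{-1}\theta^{2K(2-1/\gamma)}\ge cn^{-1}\theta^{2K-3}.$$

Thus $-W'\le Cn\theta\le Cnw_n$. $\square$

Write $\rho=|g|^2$ as in the second part of (F2), and put

$$B(z)=(-z)^n\frac{g(1/z)}{g(z)},\qquad\Omega=\rho\,(1-\operatorname{Re}B)=\rho-(-1)^n\operatorname{Re}(z^n\bar g^2).$$

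Then $B$ is a finite Blaschke product with $B(-1)=1$, and it vanishes at the origin to order at least $19n/20$. The polynomial $\Omega\in\Pi_n$ is nonnegative on $T$, and $a_n(\Omega)=(-1)^{n+1}g(0)^2$. Since the derivative of $B$ does not vanish on the circle, $\Omega$ has a simple zero at $t=1$.

Let $D=(1-t)\,d/dt=\cot(\theta/2)\,d/d\theta$. The next lemma is a form of the classical quadrature formula for the Bernstein-Szegő weight $1/\rho$, with its remainder term.

**Lemma 12** *There are a measure $\tau\ge0$ on the circle, supported on $\{\Omega=0\}$, and a number $\kappa$ such that*

$$\int\frac{DR}\rho\,d(\tau-m)=\kappa\,a_n(R)\quad(R\in\Pi_n),\qquad\kappa\,a_n(\Omega)=n,\qquad|\kappa|\le Cn. \tag{12}$$

*Every arc of length $1/n$ has $\tau$-measure at most $C/n$.*

**Proof:** Let $\tau$ be the Herglotz measure of $(1+B)/(1-B)$. It is supported on $\{B=1\}$, and it is the weak limit of $(1+2\operatorname{Re}\sum_{j\ge1}s^jB^j)\,m$ as $s\uparrow1$.

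For $U\in\Pi_n$, the function $UB^j/\rho=(-1)^nz^nUB^{j-1}/g^2$ is analytic in the closed disc. It vanishes at the origin if $j\ge2$. Hence

$$\int\frac U\rho\,d(\tau-m)=\frac{(-1)^na_n(U)}{g(0)^2}.$$

Since $a_n(DR)=-na_n(R)$, the two identities in (12) hold with $\kappa=(-1)^{n+1}n/g(0)^2$. The bound on $\kappa$ follows from $g(0)^2=\exp\int\log\rho\,dm\ge4^{-K}$.

Finally, the Fourier coefficients of $\tau$ vanish for $0<|j|<19n/20$. So $J*\tau=1$, which gives the bound on arcs. $\square$

**Theorem 13** *Let $0<\varepsilon\le1$. For all $n\ge2$ and $1\le\beta\le n^{2-\varepsilon}$,*

$$c_\varepsilon\,\frac{n^2}\beta\le A(\Pi_n^{\rm mon},\beta)\le C\,\frac{n^2}\beta,$$

*where $c_\varepsilon>0$ depends only on $\varepsilon$ and $C$ is absolute.*

**Proof:** The upper bound is Proposition 10. For the lower bound we may assume that $n$ is large.

*The function $h$.* Let $r=\Omega-2\sigma$. From $0\le\Omega\le2\rho$ we get $-2\sigma\le r\le2$ and $|r|\le2\rho$. On $\{u\ge\eta\}$ we have $F\le2$, so $2\sigma\le C_1$ there for a constant $C_1$. The function $h_0=\min\{0,r+C_1\}$ thus vanishes on $\{u\ge\eta\}$, and

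$$-2\sigma\le h_0\le0,\qquad-C_1\le r-h_0\le2,\qquad\|h_0\|_1\le C\int_{\{u<\eta\}}Fu\,dm\le\frac{CM}{n^2}.$$

The last inequality uses $a<2$.

Let $v_0\in\Pi_n^{\rm mon}$ be a primitive in $t$ of $\Omega/(1-t)$. Its critical points in $T$ are the zeros of $\Omega$ in $[-1,1)$. At these points $d\Omega/dt\ge0$ and $d\sigma/dt\le0$, so $d(r+t)/dt\ge1$. Hence $Lv_0+r+t$ is non-decreasing for some $L>0$. We take

$$h=Lv_0+h_0 .$$

The feasible polynomials $Lv_0+r+t+C_1+1$ and $Lv_0$ show that $E_\infty\le C$ and $E_1\le CM/n^2$.

Let $\alpha=A(\Pi_n^{\rm mon},\beta)$, let $v$ be a feasible polynomial satisfying (2), and put $R=v-Lv_0$. Using Lemma 1 and $Dv_0=\Omega$, we obtain

$$R\ge-2\rho,\qquad\|R-r\|_\infty\le C\alpha,\qquad\|R\|_*\le\frac{C\beta M}{n^2},\qquad DR\ge0\ \text{ on }\operatorname{supp}\tau. \tag{13}$$

*A local functional.* Let $X\ge X_0$, $\theta_0=X/n\le\pi/2$ and $I=[-\theta_0,\theta_0]$. The constants below do not depend on $X$. For $U\in\Pi_n$ define

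$$\ell(U)=\int_I\frac{DU}\rho\,d(\tau-m).$$

On $I$ we have $\rho\ge cM/X^3$, and $(\tau+m)(I)\le CX/n$. So (F1) and (13) give

$$|\ell(R-r)|\le CX^4\alpha n/M. \tag{14}$$

By (12) and an integration by parts, in which $W(\pi)=0$,

$$\ell(U)=\kappa\,a_n(U)-\int_{I^c}\frac{DU}\rho\,d\tau-\frac1\pi\Big(U(\theta_0)W(\theta_0)+\int_{\theta_0}^\pi UW'\,d\theta\Big). \tag{15}$$

First take $U=r$. The first term of (15) equals $n$. Since $D\Omega=0$ on $I^c\cap\operatorname{supp}\tau$, Lemmas 11(ii) and 12 bound the absolute value of the second term by $C\int_{I^c}\theta^{-2}d\tau\le Cn/X$. The last term obeys the same bound, by $|r|\le2\rho$ and Lemma 11(ii). Therefore

$$\ell(r)\ge n-Cn/X. \tag{16}$$

Now take $U=R$. The first term is at most $Cn\|R\|_*$ by (F1), and the second is nonpositive by (13). Also $-R(\theta_0)W(\theta_0)\le Cn/X$. Using Lemma 11(iii) where $R\ge0$, and Lemma 11(ii) where $-2\rho\le R<0$, we get

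$$-RW'\le Cn|R|w_n+C\theta^{-2}\quad\text{on }[\theta_0,\pi].$$

Thus

$$\ell(R)\le Cn\|R\|_*+Cn/X. \tag{17}$$

Combining (13), (14), (16) and (17), we arrive at

$$1\le C_2\Big(\frac1X+\frac{\beta M}{n^2}+\frac{X^4\alpha}M\Big)$$

for a constant $C_2\ge1$. Choose $X=\max\{X_0,3C_2\}$ and $M=n^2/(3C_2\beta)$, which lies in $[n^{\varepsilon/2},n^2]$ for large $n$. Then $\alpha\ge M/(3C_2X^4)$. $\square$

### 5.2 Convex majorants

The same scheme with explicit nodes gives a weaker bound under convexity.

**Proposition 14** *Let $n$ be even, and let $V$ be $\Pi_n^{\rm cvx}$ or $\Pi_n^{\rm mon}\cap\Pi_n^{\rm cvx}$. Then $A(V,\beta)\ge cn/\beta$ for all $\beta\ge1$.*

**Proof:** Let $\omega$ be the Chebyshev polynomial of the second kind of degree $n/2-1$. For $R\in\Pi_n$ put

$$\ell(R)=-\frac1{\pi n}\int_T\frac{d^2R}{dt^2}\sqrt{1-t^2}\,dt=-\frac1n\sum_{j\text{ even}}j\,a_j(R).$$

Applying (F1) to the conjugate function of $(R(t)+R(-t))/2$ gives $|\ell(R)|\le\|R\|_\infty$.

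The polynomial $d^2R/dt^2-2n(n-1)a_n(R)\omega^2$ has degree at most $n-3$. So the Gauss formula for $\sqrt{1-t^2}$ at the zeros of $\omega$ integrates it exactly. As $\int_T\omega^2\sqrt{1-t^2}\,dt=\pi/2$, we conclude that

$$\ell(R)\le-(n-1)a_n(R)\le n\|R\|_1\quad\text{if } d^2R/dt^2\ge0\text{ at the zeros of }\omega. \tag{18}$$

For $1\le M\le n/8$, let

$$r=-\frac Mn\sin n\theta\cot\theta=-\frac Mn\Big(1+2\sum_{0<2j<n}\cos2j\theta+\cos n\theta\Big).$$

Then $\ell(r)=M/2$ and $|r|\le M\min\{1,1/(nw)\}$. At the zeros of $\omega$,

$$w^2\,d^2r/dt^2=M(2\csc^2\theta+\cot^2\theta)>0.$$

Put $h_0=r-\max\{-1,\min\{r,1\}\}$, which vanishes where $nw\ge M$.

Next we construct a convex majorant of $|h_0|$. Regard $J_N$ as a polynomial on $T$, and let $b_N(t)=N^3\int_t^1(s-t)J_N(s)\,ds$. This polynomial is nonnegative and convex. The bounds on $J_N$ give $b_N\ge c$ for $|\theta|\le1/(2N)$ and $\|b_N\|_1\le CN^{-2}$. With $N_j=\lfloor n2^{-j-3}\rfloor$, the polynomial

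$$b(t)=C\sum_{1\le2^j\le M}2^{-j}M\big(b_{N_j}(t)+b_{N_j}(-t)\big)\in\Pi_n^{\rm cvx}$$

therefore satisfies $b\ge|h_0|$ and $\|b\|_1\le CM^2/n^2$.

Choose $v_0\in V$ with $d^2v_0/dt^2=L\omega^2$, where $L$ is so large that $v_0+r$ is convex. Adding a large multiple of $t$ to $v_0$, we can make $v_0+r$ and $v_0+b$ non-decreasing as well. For $h=v_0+h_0$, the feasible polynomials $v_0+r+1$ and $v_0+b$ give $E_\infty\le2$ and $E_1\le CM^2/n^2$.

If a feasible $v$ satisfies (2), then (18) applies to $R=v-v_0$, and $\|R-r\|_\infty\le3\alpha$. Hence

$$M/2-3\alpha\le\ell(R)\le n\|R\|_1\le C\beta M^2/n.$$

Take $M=cn/\beta$ with $c$ small. If this number is less than $1$, the statement is trivial. $\square$

**Corollary 15** *Let $\alpha(V)$ be the least $\alpha$ such that, for every $h\in\mathcal C(T)$, some efficient point of $P$ has both errors within a factor $\alpha$ of their minima. Then $\alpha(\Pi_n)\le C$ and $\alpha(\Pi_n^{\rm mon})\asymp n$. For even $n$, $c\sqrt n\le\alpha(\Pi_n^{\rm cvx})\le Cn$.*

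**Proof:** A factor $\alpha$ has this property exactly when $A(V,\alpha)\le\alpha$. Apply Theorem 8(ii), Proposition 10, Theorem 13 with $\varepsilon=1$, and Proposition 14. $\square$

We leave open the exact order in the convex case, and whether $c_\varepsilon$ in Theorem 13 can be taken independent of $\varepsilon$. Related extremal problems with one objective and several constraints are treated in [19].
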